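\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\KG}{\mathcal{K}[G]}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hs}{\widehat{\sigma}}

\title{Order of Degeneracy and Sharp Error Bounds\\ for Generic Parameter Families of Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constraint qualifications can fail at some points of a generic family of constraints. We determine how severe the failure can be, in terms of the number $b$ of parameters. We prove that, in a generic $b$-parameter family, the distance from the $1$-jet at $x$ to the $1$-jets violating LICQ is at least $\varepsilon|x-a_1|\cdots|x-a_b|$, where the points $a_i$ depend on the parameter and $\varepsilon>0$ is uniform on compact sets. This holds in every dimension, for any number of constraints, and more generally for constraints $c(x)\in K$ with $K$ closed and semialgebraic. As a consequence, for every parameter value and at every feasible point, an error bound holds with exponent $1/(b+1)$, and ACQ and GCQ are decided by the $(b+1)$-jet. If the objective is also generic, its critical points are H\"older calm with exponent $1/(b+1)$. None of these numbers can be improved in general. The proof of the inequality uses no normal forms.
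\end{abstract}

\tableofcontents

\section{Introduction}

In constrained optimization one minimizes a function $f$ over the set of points $x\in\R^n$ satisfying $g_1(x),\dots,g_q(x)\le0$ and $h_1(x)=\dots=h_r(x)=0$. Optimality conditions and algorithms see this feasible set only through the values and derivatives of $c=(g,h)$. Constraint qualifications (CQs) guarantee that this information is reliable. Under the linear independence qualification (LICQ), or the weaker one of Mangasarian and Fromovitz (MFCQ), the $1$-jet of $c$ determines the tangent cone, and the distance to the feasible set is locally bounded by a multiple of the constraint violation \cite{Robinson}. The qualifications of Abadie (ACQ) and Guignard (GCQ) still give Lagrange multipliers, but no such estimate.

When the constraints depend on parameters, a small perturbation cannot always remove the failure of CQs. Hamada, Hayano and Teramoto \cite{HHT1} classified, up to $\KG$-equivalence, the germs occurring in generic families with $b\le4$ parameters and $n\gg q,r$. In \cite{HHT2} they decided which of the four CQs holds in each class, and found classes in which all four fail. Their tables tell us \emph{whether} a CQ fails. In this paper we ask \emph{how badly} the CQs can fail in a generic family with an arbitrary number $b$ of parameters. We measure this in three ways:
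\begin{enumerate}
\item \textbf{Error bound exponent:} for which $\gamma>0$ is the distance to the feasible set locally bounded by a multiple of the $\gamma$-th power of the violation?
\item \textbf{Jet order:} how many derivatives of $c$ determine the tangent cone, and hence ACQ and GCQ?
\item \textbf{Sensitivity exponent:} how far can a critical point move when the parameter changes?
\end{enumerate}

For arbitrary smooth constraints there are no such estimates. Polynomial systems and linear matrix inequalities have H\"older error bounds, but the exponent is exponentially small in the dimension in the worst case \cite{Kollar,LMP,BM,Sturm}. For generic problems without parameters, regularity is classical \cite{SR}, and it extends to semialgebraic data \cite{Ioffe,DIL}; see also \cite{BHP}. Generic one-parameter nonlinear programs are described by the five types of Jongen, Jonker and Twilt \cite{JJT}. For $b\le4$ and $n\gg q,r$, the first two questions can be studied germ by germ in the tables of \cite{HHT1}. Those tables already contain moduli, so a general answer cannot be expected from classification. The closest results in singularity theory concern sufficiency of jets \cite{Kuo,BL,Bochnak}. In particular, for a single function at a single point, a bound for the \L ojasiewicz exponent in terms of $b$ can be extracted from Bochnak's theorem on lifting jets \cite{Bochnak} by counting codimensions. We do not claim that special case as new.

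The aim of this work is to answer the three questions for every $b$ by one inequality. Let $\sigma_c(x)$ be the distance from the $1$-jet of $c$ at $x$ to the set of feasible $1$-jets violating LICQ. We show (Theorem~\ref{thm:product}) that a generic family $(c_u)_{u\in U}$, $U\subset\R^b$, satisfies
\begin{equation}\label{eq:intro}
\sigma_{c_u}(x)\ \ge\ \varepsilon\,|x-a_1(u)|\cdots|x-a_b(u)|
\end{equation}
on each compact subset of $\R^n\times U$, for suitable points $a_i(u)$ and a constant $\varepsilon>0$ independent of $u$. Thus the degeneracy is never worse than the vanishing of a monic polynomial of degree $b$ in one variable, whatever the values of $n$, $q$ and $r$. The inequality controls all degenerate points at once, and it remains valid while they collide or disappear. We prove it for constraints $c(x)\in K$ with any closed semialgebraic set $K$, so it also covers semidefinite, complementarity and rank constraints.

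The inequality has the following consequences, which hold for every value of the parameter and assume no CQ:
\begin{itemize}
\item \textbf{Dimension-free error bounds.} Every feasible point has an error bound with exponent $1/(\mu+1)$, where the integers $\mu$ attached to the different points add up to at most $b$. There is also a version whose constant does not depend on the parameter (Theorems~\ref{thm:pointwise} and \ref{thm:uniform}).
\item \textbf{Recognition of ACQ and GCQ.} Each of them holds if and only if it holds for the Taylor polynomial of degree $b+1$ (Theorem~\ref{thm:pointwise}). They can therefore be decided without identifying a normal form, which is the route proposed in \cite{HHT2}.
\item \textbf{Sensitivity and growth.} If the objective is generic too, critical points are H\"older calm with exponent $1/(b+1)$, a gradient inequality holds with exponent $(b+1)/(b+2)$, and the objective grows at least like $|x-\bar x|^{b+2}$ at each local minimizer $\bar x$ (Theorem~\ref{thm:objective}).
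\end{itemize}
The proof of \eqref{eq:intro} is a transversality argument for $b+1$ points that are allowed to collide. We take from Ancona and Letendre \cite{AL} and Gass and Stecconi \cite{GS}, who study zeros of random fields, the idea of handling collisions by Kergin interpolation.

Our results have some limitations. First, the data are $C^\infty$, the source is $\R^n$, and the constants are not effective. Second, genericity refers to all smooth families, not to a subclass such as the affine ones. Third, sharpness is proved for equality and inequality constraints, in the ranges listed in Table~\ref{tab:summary}. Outside these ranges, or for a particular $K$, better exponents may hold.

Section~\ref{sec:prelim} fixes the notation and recalls two tools. Section~\ref{sec:order} defines the order of degeneracy of a single constraint map and relates it to error bounds and tangent cones. Section~\ref{sec:generic} proves \eqref{eq:intro}, its consequences and their sharpness. Appendix~\ref{sec:app} bounds from below the number of parameters needed to meet known examples with small exponents.

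\section{Preliminaries: constraints, semialgebraic functions, and Kergin interpolation}\label{sec:prelim}

Throughout, $n,m\ge1$, and $K\subsetneq\R^m$ is a nonempty closed semialgebraic set. Vectors carry the Euclidean norm and matrices the operator norm. The letter $C$ denotes positive constants that may change from line to line. Empty products equal $1$.

\begin{definition}[Constraint map and error bound]
A \emph{constraint map} is a $C^\infty$ map $c\colon\R^n\to\R^m$. Its \emph{feasible set} is $M(c)=c^{-1}(K)$, and its \emph{residual} is $\rho_c(x)=\dist(c(x),K)$. It has an \emph{error bound with exponent $\gamma$} at $\bar x\in M(c)$ if $\dist(x,M(c))\le C\rho_c(x)^\gamma$ for all $x$ near $\bar x$.
\end{definition}

A \emph{$b$-parameter family} is a map $c\in C^\infty(\R^n\times U,\R^m)$, where $U\subset\R^b$ is nonempty and open, and $b\ge0$. We write $c_u=c(\cdot,u)$. As in \cite{HHT1}, a property is \emph{generic} if it holds on a residual set of families; we use the Whitney $C^\infty$ topology.

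For a set $X$ and $z\in X$, the tangent cone $C^+(X,z)$ consists of the limits of $t_k(z_k-z)$ with $t_k>0$, $z_k\in X$ and $z_k\to z$. For $z\in K$ put
\[
N(z)=\bigl(C^+(K,z)\cap-C^+(K,z)\bigr)^\perp,\qquad
\Gamma=\{(z,\lambda)\mid z\in K,\ \lambda\in N(z),\ |\lambda|=1\}.
\]
The set $\Gamma$ is semialgebraic by the Tarski--Seidenberg theorem. We use two properties of $N(z)$.
\begin{enumerate}
\item[(N1)] If $z(s)$ is a $C^1$ curve in $K$ defined on an open interval, then $\lambda\cdot\dot z(s)=0$ for all $\lambda\in N(z(s))$. Indeed, $\pm\dot z(s)\in C^+(K,z(s))$.
\item[(N2)] If $z$ is a point of $K$ nearest to $y$, then $y-z\in N(z)$. Indeed, $(y-z)\cdot d\le0$ for all $d\in C^+(K,z)$. In particular $\Gamma\ne\emptyset$.
\end{enumerate}

The \emph{standard case} is $K=(-\infty,0]^q\times\{0\}^r$ and $c=(g,h)$. Here $N(z)$ is spanned by the coordinate vectors with \emph{active} index, that is, with index $l$ such that $z_l=0$. At a feasible point $\bar x$, the linearized cone $L^+$ is the set of $d\in\ker dh_{\bar x}$ with $d(g_j)_{\bar x}(d)\le0$ for all active $j$. LICQ means that the active gradients are linearly independent. MFCQ means that $dh_{\bar x}$ is surjective and some $d\in L^+$ satisfies the above inequalities strictly. ACQ means that $C^+(M(c),\bar x)=L^+$, and GCQ means that these two cones have the same polar.

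Two germs $c,c'$ in the standard case are \emph{$\KG$-equivalent} if $c'=\Psi\cdot(c\circ\phi)$, where $\phi$ is a diffeomorphism-germ and $\Psi$ is a smooth germ of invertible block matrices
$\left(\begin{smallmatrix}\Psi_{11}&\Psi_{12}\\0&\Psi_{22}\end{smallmatrix}\right)$
in which the $q\times q$ block $\Psi_{11}$ is a positive diagonal matrix times a permutation matrix.

\subsection{Semialgebraic functions of a small variable}

We use the following standard facts \cite{BCR}. A semialgebraic set is a finite union of semialgebraic analytic submanifolds. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on an open set satisfies a nontrivial polynomial equation, and it is continuous outside the zero set of a nonzero polynomial. We also need a form of Puiseux's theorem with parameters (cf.\ \cite{Pawlucki}), and we include its proof.

\begin{lemma}\label{lem:puiseux}
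Let $\Omega\subset\R^\nu$, $\nu\ge0$, be nonempty, open and semialgebraic. Given finitely many semialgebraic functions $F(s,\tau)$ on $\Omega\times(0,1)$, there are an open ball $\Omega'\subset\Omega$ and $\tau_0>0$ such that each $F$ is analytic on $\Omega'\times(0,\tau_0)$ and has the following properties there.
\begin{enumerate}
\item $|\partial_sF|+\tau|\partial_\tau F|\le C|F|$.
\item If $F(s,\tau)\to F_0(s)\in\R$ as $\tau\to0$ for every $s$, then $\partial_sF(s,\tau)\to\partial_sF_0(s)$.
\item If $F(s,\tau)\to0$ as $\tau\to0$ for every $s$, then $|F|\le C\tau|\partial_\tau F|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By shrinking repeatedly, we may treat one function. Let $R(s,\tau,y)$ be a nonzero squarefree polynomial with $R(s,\tau,F(s,\tau))=0$. Let $\Delta(s,\tau)$ be the product of its leading coefficient in $y$, its discriminant in $y$, and a nonzero polynomial outside whose zeros $F$ is continuous. Write $\Delta=\tau^k\Delta_1$ with $\Delta_1(\cdot,0)\not\equiv0$, and choose $s_1\in\Omega$ with $\Delta_1(s_1,0)\ne0$.

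Over the product of a small complex polydisc about $s_1$ and a small punctured disc about $\tau=0$, the roots of $R$ form a finite unramified covering. After a substitution $\tau=\zeta^p$ they become holomorphic functions of $(s,\zeta)$. They have at most poles along $\zeta=0$, because the leading coefficient is a power of $\tau$ times a unit. By continuity, $F$ equals one of these roots for real $s$ and $\zeta>0$. Either this root is zero, or its first nonzero Laurent coefficient in $\zeta$ has no zero on the closure of some real ball $\Omega'$. In the second case
\[
F(s,\tau)=\tau^\alpha\,W(s,\tau^{1/p}),\qquad\alpha\in\mathbb Q,
\]
where $W$ is analytic and nowhere zero near $\overline{\Omega'}\times\{0\}$. The three statements follow by differentiation, since the hypotheses of 2 and 3 force $\alpha\ge0$ and $\alpha>0$, respectively.
\end{proof}

\subsection{Kergin interpolation}

\begin{theorem}[{\cite{Kergin,MM}; see \cite[Proposition~3.4 and Remark~3.5]{AL}}]\label{thm:kergin}
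For nodes $y_0,\dots,y_D\in\R^n$ and a smooth map $c\colon\R^n\to\R^m$, consider the polynomial map
\begin{equation}\label{eq:kergin}
x\longmapsto\sum_{k=0}^{D}\int_{T_k}d^kc_{\,t_0y_0+\dots+t_ky_k}(x-y_0,\dots,x-y_{k-1})\,dt,
\end{equation}
where $T_k$ is the standard $k$-simplex with Lebesgue measure of total mass $1/k!$. It equals $c$ if $c$ is a polynomial of degree at most $D$. It has the same $1$-jet as $c$ at every node that occurs at least twice.
\end{theorem}

Let $E=(\R^n)^{b+1}$, and let $\cP$ be the space of polynomial maps $\R^n\to\R^m$ of degree at most $2b+1$, with a Euclidean norm. For $a=(a_0,\dots,a_b)\in E$, let $I_ac\in\cP$ be the map \eqref{eq:kergin} for the nodes $a_0,a_0,\dots,a_b,a_b$. It depends smoothly on $a$ and on any parameters of $c$, also where the $a_i$ coincide.

\begin{lemma}\label{lem:nodes}
Every partial derivative $Q\in\cP$ of the map $a\mapsto I_ac$, taken at $a$, satisfies $Q(a_0)=\dots=Q(a_b)=0$.
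\end{lemma}

\begin{proof}
Differentiating $(I_ac)(a_i)=c(a_i)$ in a direction $\dot a$ gives $Q(a_i)+d(I_ac)_{a_i}(\dot a_i)=dc_{a_i}(\dot a_i)$. The two differentials are equal by Theorem~\ref{thm:kergin}.
\end{proof}

\section{Definition and properties of the order of degeneracy}\label{sec:order}

This section concerns a single constraint map $c$ and assumes no genericity.

\begin{definition}[Order of degeneracy]
Put
\[
\sigma_c(x)=\inf_{(z,\lambda)\in\Gamma}\Bigl(|c(x)-z|+|{}^t(dc_x)\lambda|\Bigr).
\]
The \emph{order of degeneracy} $\mu_c(\bar x)$ is the least integer $\mu\ge0$ such that $\sigma_c(x)\ge\varepsilon|x-\bar x|^\mu$ near $\bar x$ for some $\varepsilon>0$. It is $\infty$ if there is no such integer.
\end{definition}

The number $\sigma_c(x)$ is a Lipschitz function of the $1$-jet $(c(x),dc_x)$. In particular $\sigma_c$ is continuous, and $\mu_c(\bar x)=0$ if and only if $\sigma_c(\bar x)>0$.

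\begin{proposition}\label{prop:invariance}
In the standard case, $\mu_c(\bar x)>0$ if and only if $\bar x$ is feasible and violates LICQ. The order of degeneracy, and the validity of an error bound with a given exponent, are invariant under $\KG$-equivalence.
\end{proposition}

\begin{proof}
Let $\Sigma$ be the closed set of pairs $(z,L)$, where $z\in K$ and $L$ is an $m\times n$ matrix whose rows with active index are linearly dependent. For a unit vector $\lambda$, the distance from $L$ to $\{L'\mid{}^tL'\lambda=0\}$ is $|{}^tL\lambda|$. Hence $\sigma_c(x)$ is the distance from $(c(x),dc_x)$ to $\Sigma$ in the sum norm. This proves the first assertion.

Let $c'=\Psi\cdot(c\circ\phi)$. The $1$-jet of $c'$ at $x$ is the image of that of $c$ at $\phi(x)$ under
\[
(z,L)\longmapsto\bigl(\Psi(x)z,\ \Psi(x)L\,d\phi_x+(d\Psi_x)z\bigr),
\]
a linear isomorphism depending continuously on $x$. The matrix $\Psi(x)$ maps $K$ onto $K$ and permutes the active indices. For $z\in K$, the active rows of $(d\Psi_x)z$ vanish, and those of $\Psi(x)L$ arise from the active rows of $L$ by an invertible matrix. So the isomorphism preserves $\Sigma$. Therefore $\sigma_{c'}$ and $\sigma_c\circ\phi$ are bounded by multiples of each other, and so are $\rho_{c'}$ and $\rho_c\circ\phi$.
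\end{proof}

The next theorem shows what the order controls. Its second part is in the spirit of Kuo's criterion for sufficiency of jets \cite{Kuo}.

\begin{theorem}\label{thm:local}
Let $\bar x\in M(c)$, and suppose that $\mu_c(\bar x)\le\mu$ for an integer $\mu$.
\begin{enumerate}
\item $\dist(x,M(c))\,|x-\bar x|^\mu\le C\rho_c(x)$ near $\bar x$. In particular, $c$ has an error bound with exponent $1/(\mu+1)$ at $\bar x$.
\item If $c'$ has the same $(\mu+1)$-jet as $c$ at $\bar x$, then $C^+(M(c'),\bar x)=C^+(M(c),\bar x)$. In the standard case, each of LICQ, MFCQ, ACQ and GCQ holds for $c'$ at $\bar x$ if and only if it holds for $c$.
\end{enumerate}
\end{theorem}

We prepare two lemmas. The first is the usual variational argument for error bounds, going back to Ekeland and Ioffe.

\begin{lemma}\label{lem:slope}
If the closed ball $B$ with center $x$ and radius $R>0$ does not meet $M(c)$, then $\inf_B\sigma_c\le(1+1/R)\rho_c(x)$.
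\end{lemma}

\begin{proof}
Take $\eta>\rho_c(x)/R$, and let $y$ minimize $\rho_c(y)+\eta|y-x|$ on $B$. The minimum is at most $\rho_c(x)<\eta R$, so $y$ is an interior point and $\rho_c(y)\le\rho_c(x)$. Let $z\in K$ be nearest to $c(y)$. Since $y$ is infeasible, $\lambda=(c(y)-z)/|c(y)-z|$ is defined, and $(z,\lambda)\in\Gamma$ by (N2). For $y'$ near $y$,
\[
|c(y')-z|\ge\rho_c(y')\ge|c(y)-z|-\eta|y'-y|.
\]
Thus the gradient ${}^t(dc_y)\lambda$ of $|c(\cdot)-z|$ at $y$ has norm at most $\eta$. Hence $\sigma_c(y)\le\rho_c(x)+\eta$, and we let $\eta$ decrease to $\rho_c(x)/R$.
\end{proof}

\begin{lemma}\label{lem:eb}
Let $x,a_1,\dots,a_k\in\R^n$ and $\delta=\min\{1,\dist(x,M(c)\cup\{a_1,\dots,a_k\})\}$. Let $\varepsilon>0$, and suppose that $\sigma_c(y)\ge\varepsilon\prod_i|y-a_i|$ whenever $|y-x|\le\delta/2$. Then
\[
\delta\prod_{i=1}^k|x-a_i|\le3\cdot2^k\varepsilon^{-1}\rho_c(x).
\]
\end{lemma}

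\begin{proof}
We may assume $\delta>0$. The ball of radius $\delta/2$ about $x$ contains no feasible point, and $|y-a_i|\ge|x-a_i|/2$ on it. Lemma~\ref{lem:slope} gives $\varepsilon2^{-k}\prod_i|x-a_i|\le(1+2/\delta)\rho_c(x)\le3\rho_c(x)/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\textbf{Proof of 1:} Apply Lemma~\ref{lem:eb} with $a_1=\dots=a_\mu=\bar x$. For $x$ near $\bar x$ we have $\delta=\dist(x,M(c))\le|x-\bar x|$, which gives both assertions.

\noindent\textbf{Proof of 2:} The $1$-jets of $c$ and $c'$ at $x$ differ by $O(|x-\bar x|^{\mu+1})$. The same is true of $\sigma_c$ and $\sigma_{c'}$, so $\mu_{c'}(\bar x)\le\mu$. For $x\in M(c')$ we have $\rho_c(x)\le|c(x)-c'(x)|=O(|x-\bar x|^{\mu+2})$. By part 1, $\dist(x,M(c))=O(|x-\bar x|^2)$. It follows that $C^+(M(c'),\bar x)\subset C^+(M(c),\bar x)$, and the opposite inclusion holds by symmetry. Finally, LICQ, MFCQ and $L^+$ depend only on the $1$-jet.
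\end{proof}

\section{Estimates for generic parameter families}\label{sec:generic}

\subsection{The product inequality}

We prove \eqref{eq:intro} for a smaller function than $\sigma_c$, which will be needed for objective functions. Put
\[
\hs_c(x)=\inf_{(z,\lambda)\in\Gamma}\Bigl(\sum_{l=1}^m|\lambda_l|\,|c_l(x)-z_l|+|{}^t(dc_x)\lambda|\Bigr).
\]
This is a Lipschitz semialgebraic function of the $1$-jet of $c$ at $x$, and $\hs_c\le\sigma_c$ by the Cauchy--Schwarz inequality.

\begin{definition}[Admissible family]
A $b$-parameter family $c$ is \emph{admissible} if, for every closed ball $A\subset\R^n$ and every compact $V\subset U$, there is $\varepsilon>0$ with the following property. For each $u\in V$ there are points $a_1,\dots,a_b\in A$, not necessarily distinct, such that
\begin{equation}\label{eq:product}
\hs_{c_u}(x)\ge\varepsilon\prod_{i=1}^b|x-a_i|\qquad\text{for all }x\in A.
\end{equation}
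\end{definition}

\begin{theorem}\label{thm:product}
A generic $b$-parameter family is admissible. Moreover, for every family $c$, the family $c(x,u)+p(x)$ is admissible for Lebesgue almost every $p\in\cP$.
\end{theorem}

Let $E^\circ\subset E$ be the set of $a=(a_0,\dots,a_b)$ with distinct entries. For $a\in E^\circ$ and unit vectors $\lambda^0,\dots,\lambda^b\in\R^m$, put
\[
w_i(a)=\prod_{j\ne i}|a_i-a_j|,\qquad
H(a,\lambda)=\{Q\in\cP\mid\lambda^i\cdot Q(a_i)=0\text{ for }i=0,\dots,b\}.
\]
The first lemma, an argument with weighted Fekete points, reduces \eqref{eq:product} to an inequality for $b+1$ points.

\begin{lemma}\label{lem:fekete}
Let $\theta\ge0$ be a continuous function on a closed ball $A$. Suppose that $\max_i\theta(a_i)/w_i(a)\ge\varepsilon$ for all $a\in A^{b+1}\cap E^\circ$. Then there are $a_1,\dots,a_b\in A$ such that $\theta(x)\ge\varepsilon\prod_{i=1}^b|x-a_i|$ on $A$.
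\end{lemma}

\begin{proof}
Fix $\eta>0$. For a finite tuple $y$ of points of $A$, put
\[
W(y)=\prod_{i<j}|y_i-y_j|\Big/\prod_i(\theta(y_i)+\eta).
\]
Let $(a_1,\dots,a_b)$ maximize $W$ on $A^b$. The maximum is positive, so these points are distinct. Let $a_0=x$ be any other point of $A$, and let $a=(a_0,\dots,a_b)$. If $a_i$ is omitted from $a$, the value of $W$ becomes $W(a)(\theta(a_i)+\eta)/w_i(a)$. By maximality this is largest for $i=0$. Hence
\[
\theta(x)+\eta\ge\varepsilon w_0(a)=\varepsilon\prod_{i=1}^b|x-a_i|.
\]
The inequality between the outer terms also holds when $x$ is one of $a_1,\dots,a_b$. Now let $\eta\to0$ along a sequence for which the maximizers converge.
\end{proof}

\begin{lemma}\label{lem:lagrange}
The subspace $H(a,\lambda)$ has codimension $b+1$ in $\cP$. For $a$ in a bounded subset of $E^\circ$ and all $Q\in\cP$,
\[
\dist(Q,H(a,\lambda))\le C\sum_{i=0}^b\frac{|\lambda^i\cdot Q(a_i)|}{w_i(a)},
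\]
where $C$ is independent of $a$, $\lambda$ and $Q$.
\end{lemma}

\begin{proof}
The polynomials
\[
L_i(x)=\prod_{j\ne i}\frac{(x-a_j)\cdot(a_i-a_j)}{|a_i-a_j|^2}
\]
have degree $b$, and satisfy $L_i(a_i)=1$ and $L_i(a_j)=0$ for $j\ne i$. So the elements $L_i\lambda^i\in\cP$ are dual to the $b+1$ functionals defining $H(a,\lambda)$. This gives the codimension, and it shows that $Q-\sum_i(\lambda^i\cdot Q(a_i))L_i\lambda^i$ lies in $H(a,\lambda)$. The estimate follows because $w_i(a)L_i$ is a product of $b$ affine functions with bounded coefficients.
\end{proof}

Let $\mathrm{Gr}$ be the Grassmannian of subspaces of codimension $b+1$ in $\cP$. Let $\cH\subset E\times\mathrm{Gr}$ be the closure of the set of all pairs $(a,H(a,\lambda))$.

Let $Z\subset E\times\cP$ be the set of $(a,P)$ with the following property: for every $\tau>0$ there is $(a',P')\in E^\circ\times\cP$ such that
\begin{equation}\label{eq:Z}
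|(a',P')-(a,P)|<\tau\quad\text{and}\quad\hs_{P'}(a_i')<\tau\,w_i(a')\quad(i=0,\dots,b).
\end{equation}
The set $Z$ is closed and semialgebraic. It is the set that a generic family must avoid. The main step is the following restriction on its tangent spaces. Its proof adapts the wing argument used to show that Whitney's condition (a) holds generically.

\begin{lemma}\label{lem:key}
Let $S\subset Z$ be a semialgebraic analytic submanifold of $E\times\cP$. For every $(a,P)\in S$ there is $H$ such that $(a,H)\in\cH$ and $T_{(a,P)}S\subset E\times H$.
\end{lemma}

\begin{proof}
Since $\cH$ is closed and $\mathrm{Gr}$ is compact, the points at which the conclusion holds form a closed subset of $S$. It suffices to show that they are dense. So let $s\mapsto(a(s),P(s))$ be a semialgebraic analytic parametrization of an arbitrarily small open piece of $S$ by an open set $\Omega\subset\R^\nu$. We will find one such point in this piece.

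By \eqref{eq:Z} and semialgebraic selection, there are semialgebraic maps
\[
a'\in E^\circ,\qquad P'\in\cP,\qquad(z^i,\lambda^i)\in\Gamma\quad(i=0,\dots,b)
\]
of $(s,\tau)\in\Omega\times(0,1)$ such that $|(a',P')-(a(s),P(s))|<\tau$ and, with $e^i=P'(a_i')-z^i$,
\begin{equation}\label{eq:wing}
\sum_l|\lambda^i_l|\,|e^i_l|+\bigl|{}^t(dP'_{a_i'})\lambda^i\bigr|<\tau\,w_i(a').
\end{equation}
Apply Lemma~\ref{lem:puiseux} to all coordinates of $a'$, $P'$, $z^i$ and $e^i$, and fix $s\in\Omega'$. Choose a sequence $\tau\to0$ along which $H(a',\lambda)$ converges to some $H\in\mathrm{Gr}$. Then $(a(s),H)\in\cH$.

Let a dot denote the derivative at $s$ in an arbitrary fixed direction of $\R^\nu$, with $\tau$ held constant. By Lemma~\ref{lem:puiseux},
\[
\dot a'\to\dot a,\qquad\dot P'\to\dot P,\qquad|\dot e^i_l|\le C|e^i_l|.
\]
Differentiating the definition of $e^i$ gives
\[
\dot e^i=\dot P'(a_i')+dP'_{a_i'}(\dot a_i')-\dot z^i.
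\]
We have $\lambda^i\cdot\dot z^i=0$ by (N1). Taking the inner product with $\lambda^i$ and using \eqref{eq:wing}, we obtain
\[
|\lambda^i\cdot\dot P'(a_i')|\le C\sum_l|\lambda^i_l|\,|e^i_l|+\bigl|{}^t(dP'_{a_i'})\lambda^i\bigr|\,|\dot a_i'|\le C\tau\,w_i(a').
\]
By Lemma~\ref{lem:lagrange}, $\dist(\dot P',H(a',\lambda))\le C\tau$. In the limit, $\dot P\in H$. Since the direction was arbitrary, the conclusion holds at $(a(s),P(s))$.
\end{proof}

For a family $c$, define the smooth map
\[
\Phi_c\colon E\times U\to E\times\cP,\qquad\Phi_c(a,u)=(a,I_ac_u).
\]

\begin{lemma}\label{lem:miss}
If $\Phi_c$ is transverse to a submanifold $S$ as in Lemma~\ref{lem:key}, then its image does not meet $S$.
\end{lemma}

\begin{proof}
Suppose that $\Phi_c(a,u)\in S$, and take $H$ from Lemma~\ref{lem:key}. Let $\pi\colon E\times\cP\to\cP/H$ be the projection. It annihilates the tangent space of $S$, so $\pi\circ d(\Phi_c)_{(a,u)}$ is surjective by transversality.

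Write $(a,H)$ as a limit of pairs $(a^{(k)},H(a^{(k)},\lambda^{(k)}))$. By Lemma~\ref{lem:nodes}, each partial derivative of $a\mapsto I_ac_u$, taken at $a^{(k)}$, lies in $H(a^{(k)},\lambda^{(k)})$. By continuity, the same partial derivative taken at $a$ lies in $H$. Hence $\pi\circ d(\Phi_c)_{(a,u)}$ vanishes on $E\times\{0\}$, and its rank is at most $\dim U=b$. This contradicts $\dim\cP/H=b+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
For a closed ball $A$ and a compact set $V\subset U$, let $O(A,V)$ be the set of families $c$ with $\Phi_c(A^{b+1}\times V)\cap Z=\emptyset$.

\noindent\textbf{The inequality on $O(A,V)$:} Let $c\in O(A,V)$. We claim that $\max_i\hs_{c_u}(a_i)/w_i(a)$ has a positive lower bound for $a\in A^{b+1}\cap E^\circ$ and $u\in V$. If not, it tends to $0$ along a sequence converging to a point of $A^{b+1}\times V$. Since $c_u$ and $I_ac_u$ have the same $1$-jets at the $a_i$, the image of this point under $\Phi_c$ lies in $Z$, a contradiction. Lemma~\ref{lem:fekete} now gives \eqref{eq:product}, with the same $\varepsilon$ for all $u\in V$.

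\noindent\textbf{Polynomial perturbations:} For $p\in\cP$ we have $\Phi_{c+p}(a,u)=(a,I_ac_u+p)$, which is a submersion as a map of $(a,u,p)$. Write $Z$ as a finite union of semialgebraic analytic submanifolds. By the parametric transversality theorem, $\Phi_{c+p}$ is transverse to all of them for almost every $p$. For such $p$ it misses $Z$ by Lemma~\ref{lem:miss}. So $c+p$ lies in every $O(A,V)$ and is admissible.

\noindent\textbf{Genericity:} Since $A$ is convex, \eqref{eq:kergin} shows that the restriction of $\Phi_c$ to $A^{b+1}\times V$ depends continuously on finitely many derivatives of $c$ on $A\times V$. As $Z$ is closed, $O(A,V)$ is open. Let $\chi(x,u)$ be a compactly supported smooth function equal to $1$ near $A\times V$. Then $c+\chi p\in O(A,V)$ for almost every $p$, so $O(A,V)$ is dense. It remains to intersect over a countable exhaustion of $\R^n\times U$.
\end{proof}

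\subsection{Error bounds and constraint qualifications}

\begin{theorem}\label{thm:pointwise}
Let $c$ be an admissible $b$-parameter family. For every $u\in U$,
\[
\sum_{x\in\R^n}\mu_{c_u}(x)\le b.
\]
At every $\bar x\in M(c_u)$ there is an error bound with exponent $1/(b+1)$, and the tangent cone does not change when $c_u$ is replaced by its Taylor polynomial of degree $b+1$ at $\bar x$. In the standard case, neither does the validity of LICQ, MFCQ, ACQ or GCQ.
\end{theorem}

\begin{proof}
Given finitely many points, choose a ball $A$ containing them in its interior. By \eqref{eq:product}, the order at each of them is at most the number of indices $i$ for which $a_i$ is that point. This proves the bound on the sum. The rest follows from Theorem~\ref{thm:local} with $\mu=b$.
\end{proof}

\begin{remark}
For polynomial constraints, ACQ and GCQ are first-order formulas in the coefficients. Quantifier elimination therefore yields semialgebraic conditions on the $(b+1)$-jet, depending only on $n,q,r,b$, that decide them at all feasible points of all admissible families.
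\end{remark}

The error bound cannot be uniform in $u$: the constraint $x^2+u\le0$ is infeasible for small $u>0$, although its residual at $0$ is small. The next theorem shows that at most $b$ points account for this effect.

\begin{theorem}\label{thm:uniform}
Let $c$ be admissible, $A$ a closed ball and $V\subset U$ compact. There are $C,\eta_0>0$ such that the following hold for every $u\in V$.
\begin{enumerate}
\item There are $a_1,\dots,a_b\in\R^n$ such that, for all $x\in A$,
\[
\min\bigl\{1,\dist(x,M(c_u)\cup\{a_1,\dots,a_b\})\bigr\}\le C\rho_{c_u}(x)^{1/(b+1)}.
\]
\item If $x\in A$ and $\rho_{c_u}(x)\le\eta_0$, then within distance $C\rho_{c_u}(x)^{1/(b+1)}$ of $x$ there is either a feasible point or an infeasible local minimizer of $\rho_{c_u}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A'$ be the ball concentric with $A$ whose radius is larger by $1$.

\noindent\textbf{Proof of 1:} Take the points $a_i$ given by \eqref{eq:product} for $A'$. Apply Lemma~\ref{lem:eb}, and note that $\delta\le|x-a_i|$ for each $i$.

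\noindent\textbf{Proof of 2:} We may assume $\eta=\rho_{c_u}(x)>0$. Let $C'$ and $a_1,\dots,a_b$ be given by part 1 for $A'$, and put $\delta=C'\eta^{1/(b+1)}$. Choose $\eta_0$ so small that $(2b+1)\delta<1$. Since $b$ intervals of length $2\delta$ cannot cover $(0,(2b+1)\delta]$, this interval contains a number $t$ with $\bigl|t-|a_i-x|\bigr|>\delta$ for all $i$. The sphere of radius $t$ about $x$ lies in $A'$, at distance more than $\delta$ from every $a_i$.

If $\rho_{c_u}(y)\le\eta$ at some point $y$ of this sphere, part 1 gives a feasible point within $\delta$ of $y$. Otherwise the minimum of $\rho_{c_u}$ on the enclosed ball is attained in its interior. In both cases we find the required point within $(2b+2)\delta$ of $x$.
\end{proof}

\subsection{Objective functions}

We now minimize a smooth function $f$ on $M(c)$. Apply the preceding definitions to the set $K'=\{0\}\times K\subset\R^{1+m}$. The corresponding set $\Gamma$ is identified with
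\[
\Gamma'=\{(z,\lambda_0,\lambda)\mid z\in K,\ \lambda_0\in\R,\ \lambda\in N(z),\ \lambda_0^2+|\lambda|^2=1\}.
\]

\begin{definition}[Critical point]
Put
\[
\kappa_{f,c}(x)=\inf_{(z,\lambda_0,\lambda)\in\Gamma'}\Bigl(|c(x)-z|+|\lambda_0\nabla f(x)+{}^t(dc_x)\lambda|\Bigr).
\]
We call $x$ a \emph{critical point} of $(f,c)$ if $\kappa_{f,c}(x)=0$.
\end{definition}

In the standard case these are the generalized critical points of \cite{JJT}. They include all Karush--Kuhn--Tucker points and all Fritz John points. Like $\sigma_c$, the function $\kappa_{f,c}$ is Lipschitz in the $1$-jet.

\begin{theorem}\label{thm:objective}
For a generic $(f,c)\in C^\infty(\R^n\times U,\R^{1+m})$, the following hold for every $u\in U$ and every critical point $\bar x$ of $(f_u,c_u)$, with constants $\varepsilon,C>0$ depending on $(\bar x,u)$.
\begin{enumerate}
\item $\kappa_{f_u,c_u}(x)\ge\varepsilon|x-\bar x|^{b+1}$ for $x$ near $\bar x$.
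\item If $(x,u')$ is near $(\bar x,u)$ and $x$ is a critical point of $(f_{u'},c_{u'})$, then
\[
|x-\bar x|\le C|u'-u|^{1/(b+1)}.
\]
\item For $x\in M(c_u)$ near $\bar x$ and all $\lambda\in N(c_u(x))$,
\[
|f_u(x)-f_u(\bar x)|^{(b+1)/(b+2)}\le C\,|\nabla f_u(x)+{}^t(d(c_u)_x)\lambda|.
\]
\end{enumerate}
Moreover, every local minimizer $\bar x$ of $f_u$ on $M(c_u)$ is critical and satisfies
\begin{enumerate}
\setcounter{enumi}{3}
\item $f_u(x)\ge f_u(\bar x)+\varepsilon|x-\bar x|^{b+2}$ for $x\in M(c_u)$ near $\bar x$.
\end{enumerate}
\end{theorem}

We treat the value of the objective as one more parameter. To remove it afterwards, we need a constrained form of the Bochnak--\L ojasiewicz inequality \cite{BL}.

\begin{lemma}\label{lem:BL}
Let $f$ and $c$ be smooth, $f(0)=0$, and $k\ge1$. There is $C$ such that, for all $x$ near $0$ and all $(z,\lambda_0,\lambda)\in\Gamma'$,
\[
|\lambda_0f(x)|\le C\bigl(|e|+|x|\,|v|+|x|^{k+1}\bigr),
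\]
where $e=c(x)-z$ and $v=\lambda_0\nabla f(x)+{}^t(dc_x)\lambda$.
\end{lemma}

\begin{proof}
Replacing $f$ and $c$ by their Taylor polynomials of degree $k$ changes $|\lambda_0f(x)|$, $|e|$ and $|x|\,|v|$ by $O(|x|^{k+1})$, uniformly on $\Gamma'$. So it suffices to prove the inequality for polynomials, without the last term.

If it fails, we can choose $x$ and $(z,\lambda_0,\lambda)\in\Gamma'$ as semialgebraic functions of $\tau\in(0,1)$ with
\[
|x|<\tau\qquad\text{and}\qquad|e|+|x|\,|v|<\tau|\lambda_0f(x)|.
\]
Let a dot denote $d/d\tau$, and put $F=f(x(\tau))$. For small $\tau$, (N1) gives $\lambda\cdot\dot e=\lambda\cdot dc_x(\dot x)$, and hence $\lambda_0\dot F=v\cdot\dot x-\lambda\cdot\dot e$. Since $F\to0$, Lemma~\ref{lem:puiseux} with $\nu=0$ gives
\[
|\lambda_0F|\le C\tau|\lambda_0\dot F|\le C\bigl(|v|\,\tau|\dot x|+\tau|\dot e|\bigr)\le C\bigl(|v|\,|x|+|e|\bigr)<C\tau|\lambda_0F|.
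\]
This is impossible for small $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:objective}]
Consider the family $F_{u,t}=(f_u-t,c_u)$, with target set $K'$ and the $b+1$ parameters $(u,t)\in U\times\R$. It is admissible for generic $(f,c)$. Indeed, use the proof of Theorem~\ref{thm:product} for $K'$ and $b+1$. The condition $F\in O(A,V\times[-T,T])$ is open in $(f,c)$. It is dense because adding $\chi(x,u)p(x)$ to $(f,c)$ adds $p$ to $F$ near $A\times V\times\R$.

Fix $u$ and omit it from the notation. By translation, assume $\bar x=0$ and $f(0)=0$. Let $e$ and $v$ be as in Lemma~\ref{lem:BL}.

\noindent\textbf{Proof of 1:} Apply \eqref{eq:product} to $F$ at $t=0$. The factors with $a_i\ne0$ are bounded below near $0$. So, for $x$ near $0$ and all elements of $\Gamma'$,
\[
|\lambda_0f(x)|+|e|+|v|\ge\varepsilon|x|^{b+1}.
\]
Here the weight $|\lambda_0|$ is available because we used $\hs$ rather than $\sigma$. Estimating the first term by Lemma~\ref{lem:BL} with $k=b+1$, and decreasing $\varepsilon$ and the neighborhood, we get
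\begin{equation}\label{eq:ev}
|e|+|v|\ge\varepsilon|x|^{b+1}.
\end{equation}

\noindent\textbf{Proof of 2:} The $1$-jets of $(f_u,c_u)$ and $(f_{u'},c_{u'})$ at $x$ differ by at most $C|u'-u|$. Hence $\kappa_{f_u,c_u}(x)\le C|u'-u|$, and part 1 applies.

\noindent\textbf{Proof of 3:} Put $\omega=|\nabla f(x)+{}^t(dc_x)\lambda|$ and $\lambda_0=(1+|\lambda|^2)^{-1/2}$. For the element $(c(x),\lambda_0,\lambda_0\lambda)\in\Gamma'$ we have $e=0$ and $|v|=\lambda_0\omega$. By \eqref{eq:ev}, $\varepsilon|x|^{b+1}\le\lambda_0\omega\le\omega$. Lemma~\ref{lem:BL} with $k=b+1$ now gives $\lambda_0|f(x)|\le C|x|\lambda_0\omega$. Therefore $|f(x)|\le C|x|\omega\le C\omega^{(b+2)/(b+1)}$.

\noindent\textbf{Proof of 4:} Let $y$ be a local minimizer. For small $R>0$ and any $\eta>0$, the map $F'=(f-f(y)+\eta,c)$ has no feasible point within distance $R$ of $y$, and its residual at $y$ is $\eta$. Since $\kappa_{f,c}\le\sigma_{F'}$, Lemma~\ref{lem:slope} bounds the infimum of $\kappa_{f,c}$ on this ball by $(1+1/R)\eta$. Letting $\eta\to0$ and then $R\to0$ shows that $y$ is critical.

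Now let $0$ be a local minimizer. Every nearby point of $M(c)\cap f^{-1}(0)$ is also a local minimizer. It is thus critical, and so equals $0$ by part 1. Hence $0$ is an isolated feasible point of $(f,c)$ for the target set $K'$. For $x\in M(c)$ near $0$, the residual of this map is $f(x)$. Theorem~\ref{thm:pointwise} for $b+1$ parameters gives $|x|^{b+2}\le Cf(x)$.
\end{proof}

\subsection{Sharpness of the exponents}

We work in the standard case, with $b\ge1$ and, after a translation, $0\in U$. The extremal examples are the $A_{k-1}$ singularities, called type $(1,k)$ in the first two tables of \cite{HHT2}. We recall why they persist under perturbation.

\begin{lemma}\label{lem:persist}
Let $0\le r'<n$, let $k_1,\dots,k_J\ge2$, and let $x^1,\dots,x^J\in\R^n$ be distinct. Near $x^j$ write $x-x^j=(\xi,y,y')\in\R\times\R^{n-r'-1}\times\R^{r'}$. Consider a family of maps $\R^n\to\R\times\R^{r'}$, with parameters $v=(v_{j,l})$, given near $(x^j,0)$ by
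\[
\Bigl(\xi^{k_j}+\sum_{l=0}^{k_j-2}v_{j,l}\,\xi^l+|y|^2,\ y'\Bigr).
\]
Let $(\varphi,\psi)$ be sufficiently $C^\infty$-close to it on a compact neighborhood of the points $(x^j,0)$. Then there are a parameter value $\bar v$, distinct points $\bar x^j$, and local coordinates centered at each $\bar x^j$ in which
\begin{equation}\label{eq:Ak}
\psi_{\bar v}=y',\qquad\varphi_{\bar v}(\xi,y,0)=\xi^{k_j}+|y|^2.
\end{equation}
\end{lemma}

\begin{proof}
Near $x^j$, take $\psi$ as the new coordinate $y'$ and restrict to $y'=0$. As a function of $y$, the restriction of $\varphi$ has a unique critical point near $0$, which is a nondegenerate minimum. The critical value $p_j(\xi,v)$ is $C^\infty$-close to $\xi^{k_j}+\sum_lv_{j,l}\xi^l$. By the Morse lemma with parameters, the restriction takes the form $p_j(\xi,v)+|y|^2$ near this critical point.

The equations $\partial_\xi^lp_j(\xi_j,v)=0$, for $1\le j\le J$ and $0\le l<k_j$, form a square system in $(\xi_1,\dots,\xi_J,v)$. For the unperturbed family the origin is a solution. It is nondegenerate, since the differentials of the equations there are $l!\,dv_{j,l}$ for $l\le k_j-2$ and $k_j!\,d\xi_j$ for $l=k_j-1$. So the perturbed system has a solution near the origin. At this solution $\partial_\xi^{k_j}p_j>0$, and therefore $p_j(\cdot,\bar v)$ is the $k_j$-th power of a local coordinate.
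\end{proof}

\begin{proposition}\label{prop:sharp}
Suppose $n\ge r$, and let $b=\mu_1+\dots+\mu_J$ with positive integers $\mu_j$. There is a nonempty open set of families $c$, each of which has a parameter value $u$ and distinct points $\bar x^1,\dots,\bar x^J\in M(c_u)$ with the following properties.
\begin{enumerate}
\item No error bound with exponent greater than $1/(\mu_j+1)$ holds at $\bar x^j$. In particular $\mu_{c_u}(\bar x^j)\ge\mu_j$.
\item Some germ with the same $\mu_j$-jet as $c_u$ at $\bar x^j$ has a different tangent cone. If $n=\max\{r,1\}$, this germ satisfies ACQ, while $c_u$ violates GCQ at $\bar x^j$.
\end{enumerate}
\end{proposition}

\begin{proof}
Use Lemma~\ref{lem:persist} with $k_j=\mu_j+1$, so that there are $b$ parameters $u=v$. If $r\ge1$, take $r'=r-1$ and $h=(\varphi,\psi)$. If $r=0$, take $r'=0$ and $g_1=\varphi$. Let all remaining inequality constraints be close to $-1$. These conditions define a nonempty open set of families. We work in the coordinates \eqref{eq:Ak}.

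Feasible points near $\bar x^j$ satisfy $\xi^{k_j}+|y|^2\le0$, hence $\xi\le0$. For small $t>0$, the point $(t,0,0)$ therefore has distance at least $t/C$ from the feasible set, while its residual is $t^{k_j}$. Together with Theorem~\ref{thm:local}, this proves 1.

Subtracting $\xi^{k_j}$ from $\varphi$ preserves the $\mu_j$-jet and makes the whole $\xi$-axis feasible, so it changes the tangent cone. If $n=\max\{r,1\}$, there are no variables $y$. The $\xi$-axis is then the feasible set of the new germ, and its tangent line is the linearized cone of both germs. So the new germ satisfies ACQ. For $c_u$, the gradient of $\xi$ lies in the polar of the tangent cone but not in that of $L^+$, so GCQ fails.
\end{proof}

\begin{proposition}\label{prop:sharpobj}
Suppose $n>r$. There is a nonempty open set of families $(f,c)$, each of which has a critical point at which the exponents in parts 1, 2 and 3 of Theorem~\ref{thm:objective} cannot be improved. If $b$ is even, the same is true of part 4.
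\end{proposition}

\begin{proof}
Use Lemma~\ref{lem:persist} with $J=1$, $k_1=b+2$, $r'=r$, $v=(-t,u_1,\dots,u_b)$, $\varphi=f-t$ and $\psi=h$. Let the inequality constraints be close to $-1$. We obtain a parameter value $u$ and a point $\bar x$ near which the feasible set is $\{y'=0\}$. On this set, $f_u-f_u(\bar x)=\xi^{b+2}+|y|^2$.

At $(\xi,0,0)$ the objective differs from $f_u(\bar x)$ by $\xi^{b+2}$, and a suitable multiplier makes $|\nabla f_u+{}^t(dc_u)\lambda|=O(|\xi|^{b+1})$. This proves the claim for parts 1 and 3. If $b$ is even, $\bar x$ is a local minimizer, and the claim for part 4 follows as well.

For part 2, return to the function $p_1$ in the proof of Lemma~\ref{lem:persist}, and let $(\bar\xi,\bar v)$ be the solution found there. The zeros of $\partial_\xi p_1$ give critical points. The derivative of $\partial_\xi p_1$ with respect to $u_1$ is close to $1$, so the equation $\partial_\xi p_1=0$ can be solved for $u_1$. Since $\partial_\xi p_1(\xi,\bar v)=O(|\xi-\bar\xi|^{b+1})$, each $\xi$ near $\bar\xi$ is the first coordinate of a critical point for some $u'$ with $|u'-u|=O(|\xi-\bar\xi|^{b+1})$.
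\end{proof}

A nonempty open set of families meets every residual set. We can therefore collect the results of this section as follows.

\begin{theorem}[Exponents of generic families]
For all $n$, $m$, $b$ and every nonempty closed semialgebraic set $K\subsetneq\R^m$, a generic $b$-parameter family satisfies the bounds in Table~\ref{tab:summary} for every value of the parameter. In the standard case with $b\ge1$, each bound is the best possible under the condition in the last column.
\end{theorem}

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Quantity}&\textbf{Bound}&\textbf{Sharp when}\\ \hline
Sum of the orders of degeneracy&$b$&$n\ge r$\\ \hline
Error bound exponent&$1/(b+1)$&$n\ge r$\\ \hline
Jet order determining the tangent cone&$b+1$&$n\ge r$\\ \hline
Jet order deciding ACQ and GCQ&$b+1$&$n=\max\{r,1\}$\\ \hline
Calmness exponent of critical points&$1/(b+1)$&$n>r$\\ \hline
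Exponent in the gradient inequality&$(b+1)/(b+2)$&$n>r$\\ \hline
Order of growth at local minimizers&$b+2$&$n>r$, $b$ even\\ \hline
\end{tabular}
\caption{Bounds for generic $b$-parameter families. The fourth row refers to the standard case. The last three rows refer to generic families $(f,c)$.}
\label{tab:summary}
\end{table}

\appendix

\section{Genericity of examples with small error bound exponents}\label{sec:app}

The literature contains simple systems whose error bound exponents are exponentially small. Theorem~\ref{thm:pointwise} shows that exponentially many parameters are needed to meet them generically. One test curve suffices, and no codimension has to be computed.

\begin{example}[Quadratic equations, cf.\ Koll\'ar \cite{Kollar}]
Let $q=0$, $r=n$ and
\[
h(x)=(x_1^2,\ x_1-x_2^2,\ \dots,\ x_{n-1}-x_n^2).
\]
The feasible set is $\{0\}$. On the curve $x_j=t^{2^{n-j}}$, $t>0$, the distance to it is at least $t$ and the residual is $t^{2^n}$. By Proposition~\ref{prop:invariance} and Theorem~\ref{thm:pointwise}, no germ $\KG$-equivalent to that of $h$ at $0$ occurs in a generic family with fewer than $2^n-1$ parameters.
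\end{example}

\begin{example}[A linear matrix inequality, cf.\ Sturm \cite{Sturm}]
Let $k\ge2$, and require a symmetric $k\times k$ matrix $X$ to satisfy
\[
X\succeq0,\qquad X_{11}=0,\qquad X_{j+1,j+1}-X_{jk}=0\quad(1\le j\le k-2).
\]
Here $K$ is the product of the positive semidefinite cone and $\{0\}^{k-1}$. By induction on the rows, every feasible $X$ vanishes outside the entry $(k,k)$. Put $v_k=1$ and $v_j=t^{2^{k-1-j}}$ for $j<k$, where $t>0$. The matrix $X=v\,{}^tv$ has residual $t^{2^{k-1}}$, and its distance from the feasible set is at least $t$. Hence the germ of this constraint at $\operatorname{diag}(0,\dots,0,1)$ does not occur in a generic smooth family with fewer than $2^{k-1}-1$ parameters. By contrast, generic one-parameter families of nonlinear semidefinite constraints have error bounds with exponent $1/2$, for matrices of every size.
\end{example}

\end{document}
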